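\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{url}

\newcommand{\wrap}[1]{\langle #1\rangle}
\newcommand{\true}{\mathit{tt}}

\begin{document}

\mainmatter

\title{Variant Satisfiability Without Compactness:\\ A Dichotomy for Constructor Signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Variant Satisfiability Without Compactness}
\institute{}
\maketitle

\begin{abstract}
Variant satisfiability decides quantifier-free formulas in the initial algebra of a theory with the \emph{finite variant property} (FVP). It requires OS-\emph{compact} constructors and, for user-defined predicates, \emph{negative patterns} supplied by the user. We determine the data types on which both requirements can be dropped. We consider finite many-sorted signatures of free, commutative and associative-commutative (AC) constructors, where some AC constructors are declared to have no repeated arguments in normal forms. Such a signature is \emph{tame} if no AC constructor has a recursive sort, and no recursion carries, in a side argument, an AC constructor that allows repetitions. Over tame signatures, one algorithm decides quantifier-free satisfiability for \emph{every} FVP theory, with arbitrary constructor rules and predicates. Over \emph{every} other signature some FVP theory, using finitely many extra constants, makes satisfiability of a single disequality undecidable. We also show that OS-compactness is itself undecidable.
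\end{abstract}

\section{Introduction}

A theory-generic decision procedure lets the user of an SMT solver define a data type by equations and obtain a solver for it. Its value depends on how much the user has to prove first. Variant satisfiability \cite{var-sat} asks for two things. The equations must have the finite variant property (FVP) \cite{comon-delaune}, so that the normal forms of the instances of a term are described by finitely many terms. The constructors must also be OS-compact: roughly, disequalities that are satisfiable in the free algebra must be jointly satisfiable by ground terms.

Compactness is fragile. It fails as soon as the order on the natural numbers is defined, because of trichotomy. Guti\'errez and Meseguer \cite{gm} recover decidability for user-definable predicates under a further hypothesis. For each predicate, the user gives finitely many constrained patterns and proves that they describe exactly the arguments on which it is false. Compactness of the remaining constructors must still be proved separately.

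This leaves a basic question: \emph{for which data types is FVP alone enough?} We answer it for many-sorted signatures with free, commutative and associative-commutative (AC) constructors. An AC constructor is either \emph{counting}, like addition or multiset union, or \emph{repetition-free}, meaning that no normal form repeats one of its arguments. Set union, exclusive-or and the disjoint union of maps are of the second kind. There are exactly two obstructions, and both are visible in the sort declarations:
\begin{enumerate}
\item an AC constructor, of either kind, has a recursive sort;
\item a recursion carries a counting constructor in a side argument, as in a list of multisets.
\end{enumerate}
A signature with neither obstruction is \emph{tame}. Over tame signatures, quantifier-free (QF) satisfiability is decidable in the initial algebra of every FVP theory, by an algorithm that takes the theory as part of its input. The rules may be non-linear and may rewrite constructor terms at any depth. No compactness proof and no negative patterns are needed. Over each remaining signature, after adding finitely many constants, there is a fixed FVP theory whose QF satisfiability problem is undecidable.

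The decision procedure has two ingredients. A random pruning argument bounds the multiplicities needed in a solution. A finite basis theorem then shows that, with multiplicities bounded, finitely many generic terms represent all ground normal forms as far as the rules can tell. These terms form a checkable certificate of unsatisfiability. On the negative side, the less expected case is recursion through a repetition-free constructor, where there are no multiplicities to count with. There, a non-linear rule can force normal forms to be von Neumann ordinals. The theory used in this case treats union as \emph{disjoint} union; we do not settle the case where it is required to be idempotent.

Section~\ref{sec:prelim} gives the definitions and states the dichotomy. Section~\ref{sec:avoid} solves the underlying problem on ground terms, and Section~\ref{sec:proc} derives the satisfiability procedure. Section~\ref{sec:undec} proves the undecidability results. Related work and conclusions are in Section~\ref{sec:related}.

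\section{Rewriting, Variants, and Tame Signatures}\label{sec:prelim}

We use the many-sorted notions of \cite[Sect.~2]{gm}. Signatures and rule sets are finite. A \emph{decomposition} $\mathcal R=(\Sigma,B,R)$ of an equational theory $(\Sigma,E)$ with non-empty sorts consists of axioms $B$ and rules $R$ that are terminating, confluent and strictly coherent modulo $B$. A term is \emph{reducible} if one of its subterms is $B$-equal to an instance of a left-hand side. By strict coherence this depends only on the $B$-class of the term. Two terms are $E$-equal iff their normal forms $u!$ and $v!$ are $B$-equal \cite{coherence}. Satisfiability always refers to the initial algebra $T_{\Sigma/E}$.

A \emph{variant} of $t$ is a pair $(u,\theta)$ with $\theta$ normalized and $u=_B(t\theta)!$. The decomposition is FVP if each term has finitely many variants of which all its variants are $B$-instances. When $B$-unification is finitary, such a complete set is computable \cite{folding}. The same holds for tuples of terms \cite{var-sat}. A \emph{predicate} is a function symbol into a sort $\mathit{Pred}$, which has a constant $\true$ and is not an argument sort.

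\begin{definition}
A \emph{constructor signature} is a many-sorted signature $\Omega$ in which each symbol is free, commutative ($f:s\,s\to s'$), or AC ($+:s\,s\to s$), and each AC symbol is marked as \emph{counting} or \emph{repetition-free}. We write $A$ for these associativity and commutativity axioms.

A \emph{theory over} $\Omega$ is an FVP decomposition $(\Omega'\uplus\Delta,B,R)$ such that:
\begin{enumerate}
\item $\Omega'$ adds to $\Omega$ finitely many constants and predicates;
\item $B$ consists of $A$, identity axioms $x+e=x$ for some AC symbols of $\Omega$ (each with its own choice of a constant $e\in\Omega'$), and commutativity or AC axioms for some symbols of $\Delta$;
\item every irreducible ground term is an $\Omega'$-term in which, after deleting identity elements, no repetition-free sum has two equal summands.
\end{enumerate}
\end{definition}

Unification modulo such a $B$ is finitary. The symbols in $\Delta$ are the defined functions. Nothing else is assumed about the rules for constructors and predicates.

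\begin{definition}
The \emph{sort graph} of $\Omega$ has an edge from $s$ to $s_i$ for each \emph{non-AC} symbol $f:s_1\ldots s_n\to s$ and each $i$. A sort \emph{reaches} another if there is a possibly empty path to it. A sort is \emph{recursive} if it lies on a cycle or has two different AC symbols. It is \emph{numeric} if it reaches a sort with a counting symbol. The signature is \emph{wild} if
\begin{description}
\item[(W1)] some recursive sort has an AC symbol, or
\item[(W2)] there are a non-AC symbol $f:s_1\ldots s_n\to s$ and $i\neq j$ such that $s_i$ reaches $s$ and $s_j$ is numeric.
\end{description}
Otherwise it is \emph{tame}.
\end{definition}

Adding constants, or free symbols into a new sort that is not an argument sort, preserves tameness.

\begin{example}\label{ex:natset}
Take the sets of natural numbers of \cite{gm}, with the subsort inclusion replaced by a singleton constructor. The sort $\mathit{Nat}$ has $0$, $1$ and a counting symbol $+$. The sort $\mathit{NatSet}$ has $\emptyset$, $\{\_\}:\mathit{Nat}\to\mathit{NatSet}$ and a repetition-free union. This signature is tame. So is every non-recursive nesting of numbers, multisets, sets and records, and every signature without AC symbols. Lists and trees of sets of Peano numerals are tame, as are multisets of such lists. Hereditarily finite sets satisfy (W1), and lists over the above sort $\mathit{Nat}$ satisfy (W2).
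\end{example}

\begin{theorem}[Dichotomy]\label{thm:main}
\begin{enumerate}
\item There is an algorithm that, given a tame constructor signature, a theory over it and a QF formula, decides whether the formula is satisfiable in the initial algebra.
\item Over every wild constructor signature there is a theory for which satisfiability of a single disequality in the initial algebra is undecidable.
\end{enumerate}
\end{theorem}

\section{Ground Terms That Avoid Patterns}\label{sec:avoid}

In this section terms are taken modulo $A$, so the subterms of a sum include its partial sums. A \emph{pattern} is a term that may contain variables. It \emph{matches} its instances. A term \emph{avoids} a set $F$ of patterns if none of its subterms is matched by a member of $F$.

\begin{theorem}\label{thm:avoid}
Given a tame $\Omega$, a sort $s_0$, and a finite set $F$ of patterns containing $x+x$ for each repetition-free symbol $+$, it is decidable whether some ground term of sort $s_0$ avoids $F$.
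\end{theorem}

By tameness each sort has at most one AC symbol, always written $+$. We call such sorts \emph{AC sorts}. An \emph{atom} is a term headed by a non-AC symbol. A ground term of an AC sort is a non-empty multiset of atoms, or \emph{bag}.

We view ground terms as trees. The children of an atom node are its arguments. An argument of an AC sort is a bag node, even if it has only one summand. A bag node has one child for each \emph{distinct} atom in it, and the edge carries the multiplicity. The \emph{value} of a node is the term that it represents.

For each $p\in F$ of an AC sort we add $p+z$ to $F$, with $z$ fresh. This does not change which terms avoid $F$, and it has two consequences:
\begin{itemize}
\item a term avoids $F$ iff no member of $F$ matches the value of one of its nodes;
\item if $t_1,\ldots,t_n$ avoid $F$, then $f(t_1,\ldots,t_n)$ avoids $F$ iff no member of $F$ matches it. Here $f$ may be $+$.
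\end{itemize}
We may assume that $s_0$ is not an AC sort, by adding a unary symbol from $s_0$ to a new sort. Let $\kappa\geq1$ bound the sizes of the patterns in $F$.

\medskip
\noindent{\bf Bounding the Multiplicities}.
Call a bag \emph{numeric} if its sort is. The \emph{top bags} of an atom are the numeric bags below it that lie in no other numeric bag below it. Let $d$ be the number of sorts, let $r\geq2$ bound the arities, and put $w=r^d$.

\begin{lemma}\label{lem:shape}
Bags are nested at most $d$ deep, and each atom has at most $w$ top bags.
\end{lemma}

\begin{proof}
Since (W1) fails, two nested bags have different sorts. Since (W2) fails, if a non-AC symbol has two numeric arguments, then none of its argument sorts reaches its result sort. So the paths from an atom to its top bags form a tree with at most $d$ branching nodes on each path. \qed
\end{proof}

A \emph{skeleton} of depth $0$ is the empty list. A skeleton of depth at most $i+1$ is a list of at most $w$ finite families of skeletons of depth at most $i$. An atom has a skeleton of depth at most $d$, with one family for each top bag and one member for each distinct atom in that bag.

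Define recursively a skeleton to be \emph{$(n,L)$-regular} if each of its families either
\begin{enumerate}
\item[(a)] has at most $n$ members, all of them $(n,L)$-regular, or
\item[(b)] has at least $L$ members that are $(n,L)$-regular.
\end{enumerate}
This property persists when $n$ increases. The next lemma provides an arbitrarily large gap between the two cases.

\begin{lemma}\label{lem:gap}
Given $w$, $d$ and a computable function $g$, one can compute $n^*$ such that every skeleton of depth at most $d$ is $(n,g(n))$-regular for some $n\leq n^*$.
\end{lemma}

\begin{proof}
We first show by induction on $d$ that, for every ultrafilter $\mathcal U$ on these skeletons, there is an $n$ such that for every $L$ almost all skeletons are $(n,L)$-regular. Depth $0$ is trivial. The length of the list is almost everywhere constant, and by monotonicity in $n$ we can treat each position of the list separately. Let $\mathcal U_j$ be the image of $\mathcal U$ under the map that selects the $j$-th member of the family at that position.

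If this family almost always has exactly $k$ members, apply the induction hypothesis to $\mathcal U_1,\ldots,\mathcal U_k$, and take $n\geq k$ large enough for (a). Otherwise all $\mathcal U_j$ are defined. Apply the induction hypothesis to their limit along a non-principal ultrafilter on the indices $j$, obtaining $n$. For each $L$, infinitely many $\mathcal U_j$ then contain the set of $(n,L)$-regular skeletons. Any $L$ of these indices give (b) almost everywhere.

If no $n^*$ existed, the sets of skeletons that are not $(n,g(n))$-regular would have the finite intersection property. An ultrafilter containing all of them would contradict what we just proved.

To compute $n^*$, test the candidates in turn. For a candidate, the \emph{profile} of a skeleton is the set of $n\leq n^*$ for which it is $(n,g(n))$-regular. It is determined by the numbers of members of each profile in each family, counted up to $1+\max(n^*,g(0),\ldots,g(n^*))$. So the possible profiles can be computed depth by depth, and we can check that the empty profile does not occur. \qed
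\end{proof}

\begin{proposition}\label{prop:mult}
One can compute $m\geq1$ such that, if some ground term of sort $s_0$ avoids $F$, then some such term has all multiplicities at most $m$.
\end{proposition}

\begin{proof}
Put $N(n)=\sum_{i=1}^{d}(w(n+\kappa+1))^i$ and $g(n)=N(n)^2+1$, and compute $n^*$. Let $t$ avoid $F$. Its skeleton is $(n,L)$-regular for some $n\leq n^*$ and $L=g(n)$.

\smallskip\noindent\emph{Pruning.}
Starting at the root, treat each top bag of a retained atom as follows. If (a) holds, retain all its atoms with their multiplicities. Otherwise fix $L$ regular atoms in it and draw $\kappa+1$ of them, uniformly and independently. Retain only these \emph{samples}, each with multiplicity one, and call the bag \emph{sampled}. Continue inside the retained atoms.

Address each retained member of a numeric bag by the sequence of bag positions and member or draw numbers leading to it. There are at most $N(n)$ possible addresses. If one address properly extends another, the two atoms have different values in $t$. If two addresses are incomparable and one holds a sample, the values agree with probability at most $1/L$, because that draw is uniform given the choices determining its bag and the other atom. Since $L>N(n)^2$, some outcome satisfies:
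\begin{quote}
$(*)$ The value in $t$ of each sample differs from that of every other retained member of a numeric bag.
\end{quote}
Fix this outcome and let $t'$ be the pruned tree. For a node $q$ of $t'$, write $v(q)$ for its value in $t$ and $v'(q)$ for its value in $t'$.

We claim that if $q_1\neq q_2$ are both atom nodes or both bag nodes, and $v'(q_1)=v'(q_2)$, then no bag at or below either node is sampled. In particular, $v(q_1)=v(q_2)$. Use induction on the larger height. By the induction hypothesis, different children of one bag still have different values in $t'$. So in both cases the children of $q_1$ and $q_2$ can be paired with equal values under $v'$. By induction they contain no sampled bag and have equal values under $v$. By $(*)$ none of them is a sample. This proves the claim.

Hence $\beta(v'(q))=v(q)$ defines a function on the values of atom nodes. Moreover, the new value of a sample belongs to no other bag node of $t'$.

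\smallskip\noindent\emph{The pruned term avoids $F$.}
Suppose $p\theta=v'(q_0)$ with $p\in F$. The pattern $p$ is not a variable, since $t$ avoids $F$. In each sampled bag $q$ choose a sample whose new value $a_q$ is not the $\theta$-instance of an atom subterm of $p$. This is possible because there are $\kappa+1$ samples. Let $J_q$ be the multiset deleted from that bag of $t$. Define
\[
\varphi(a_q)=\beta(a_q)+J_q,\qquad \varphi(a)=\beta(a)\ \text{ for the other atom values } a,
\]
and extend $\varphi$ additively. Since $a_q$ occurs once in $q$ and in no other bag, $\varphi(v'(q))=v(q)$ for every bag node $q$. The same equality holds for every atom node whose value is not one of the $a_q$.

Put $x\theta'=\varphi(x\theta)$. By induction, $u\theta'=\varphi(u\theta)$ for each subterm $u$ of $p$. For sums this is additivity. For an atom $u$, the term $u\theta$ is the value of an atom node and is not an $a_q$, so the preceding equalities apply to this node and to its arguments. Thus $p\theta'=v(q_0)$, a contradiction.

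\smallskip\noindent\emph{Reducing the numbers.}
Let $m_1,\ldots,m_k$, with $k\leq N(n^*)$, be the multiplicities in the numeric bags of $t'$. All other multiplicities are one, since the other bags are repetition-free. Let $\Phi$ be the finite set of Presburger formulas expressing $m_i\geq1$, $m_i=m_j$, and the solvability in positive integers of each system of at most $\kappa$ equations
\[
c_0+c_1\xi_1+\cdots+c_\kappa\xi_\kappa=b,\qquad 0\leq c_l\leq\kappa,\quad b\in\{0,m_1,\ldots,m_k\}.
\]
Replace the $m_i$ by any numbers giving the same truth values to $\Phi$, and call the result $t''$. By induction on height, two nodes have equal values in $t''$ iff they do in $t'$.

Consider a match of some $p\in F$ in $t''$. It assigns a node to each atom subterm of $p$, each argument of such a subterm, and $p$ itself. For each class $a$ of equal atoms it also specifies the multiplicity of $a$ in each variable of the corresponding AC sort. Once the nodes are fixed, the non-zero multiplicities for a numeric class $a$ are constrained by exactly one system of the above form, with one equation for each bag position of $p$. Keep the nodes and solve these systems again for $t'$. The variables remain non-empty, and we obtain a match in $t'$, which is impossible. So $t''$ avoids $F$.

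For each $k\leq N(n^*)$ and each satisfiable truth assignment to $\Phi$, compute one solution. Take $m\geq1$ bounding all the numbers found. \qed
\end{proof}

\noindent{\bf Generic Terms and Certificates}.
For every AC symbol, add to $F$ the patterns $(m+1)x$ and $(m+1)x+z$, where $kx$ is the sum of $k$ copies of $x$. Increase $\kappa$ accordingly. By Proposition~\ref{prop:mult} this does not change the answer. Let $\mathcal N_s$ be the set of ground terms of sort $s$ that avoid $F$. Its members can still be arbitrarily deep and wide.

Take countably many new \emph{generic constants} of each sort, and count them as atoms. A \emph{generic term} is a variable-free term that may contain them. A term or pattern is \emph{pure} if it contains none. Terms are \emph{disjoint} if they share none.

The \emph{weight} of a pattern is the number of its variable occurrences plus the number of its atom occurrences that contain a variable. A \emph{test} is a pattern of weight at most $\kappa$; its variable-free parts may be arbitrarily large. The members of $F$ are pure tests. For generic terms of the same sort, put
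\[
G\preceq H\quad\text{iff}\quad\text{every pure test that matches $G$ matches $H$.}
\]
This preorder is invariant under renaming the generic constants of either term. It is decidable, because a pattern that matches $G$ is no larger than $G$.

A set of tests \emph{covers} $\mathcal N_s$ if each member of $\mathcal N_s$ is matched by one of them. A generic term $G$ of sort $s$ is a \emph{limit} if every finite set of pure tests that covers $\mathcal N_s$ has a member matching $G$. If $\mathcal N_s=\emptyset$, there is no limit of sort $s$.

\begin{lemma}\label{lem:pull}
Let $p$ be a test and $C=f(H_1,\ldots,\Box,\ldots,H_n)$, with the $H_j$ generic terms. There is a finite set $P$ of tests, using only generic constants from $p$ and $C$, such that $p$ matches $C[H]$ iff some member of $P$ matches $H$, for every generic term $H$.
\end{lemma}

\begin{proof}
Suppose $f$ is not AC. If $p$ is a variable, take a variable. If $p$ has a head other than $f$, take $P=\emptyset$. If $p=f(p_1,\ldots,p_n)$, match the other arguments against the $H_j$ in the finitely many possible ways, trying both orders when $f$ is commutative. Apply each matcher to the remaining argument.

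Now let $C=\Box+t$. Consider the finitely many substitutions $\eta$ that map each variable $y$ of $p$ to $y$, $u$ or $u+y$, where $u$ is built from the symbols of $t$ and is no larger than $t$. Let $P$ consist of the $p'$ with $p\eta=p'+t$ for such an $\eta$. These are tests, and a match of $p'$ to $H$ gives a match of $p$ to $H+t$.

Conversely, suppose $p\theta=H+t$. If an atom summand of $p$ becomes a member of $t$, put $y\eta=y\theta$ for all its variables. For each other variable $y$ that is a summand of $p$, let $u$ be the multiset intersection of $y\theta$ and $t$. Put $y\eta=y$ if $u$ is empty, $y\eta=u$ if $u=y\theta$, and $y\eta=u+y$ otherwise. Leave the remaining variables unchanged. Then $\theta$ is an instance of $\eta$, and the variable-free summands of $p\eta$ include $t$. So $p\eta=p'+t$, and $p'$ matches $H$ by cancellation. \qed
\end{proof}

\begin{lemma}\label{lem:compat}
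Let $G_1,\ldots,G_n$ be pairwise disjoint and $G=f(G_1,\ldots,G_n)$.
\begin{enumerate}
\item If $G_i\preceq t_i$ for pure ground terms $t_i$, then $G\preceq f(t_1,\ldots,t_n)$.
\item If all $G_i$ are limits and no member of $F$ matches $G$, then $G$ is a limit.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let a pure test match $G$. Replace the $G_i$ by the $t_i$ one at a time, using Lemma~\ref{lem:pull}. A resulting test that matches $G_i$ cannot contain generic constants of the other arguments. So it is pure and matches $t_i$.

(2) Let $f:s_1\ldots s_n\to s$, and let a finite set $P$ of pure tests cover $\mathcal N_s$. We show by induction on $i$ that $P\cup F$ has a member matching
\[
f(G_1,\ldots,G_i,t_{i+1},\ldots,t_n)\quad\text{whenever all } t_j\in\mathcal N_{s_j}.
\]
For $i=0$, this term is either in $\mathcal N_s$ or matched by a member of $F$. For the step, fix $t_{i+1},\ldots,t_n$ and apply Lemma~\ref{lem:pull} at position $i$ to all tests in $P\cup F$. The resulting tests cover $\mathcal N_{s_i}$, and so do the pure ones among them. Hence one of them matches $G_i$. For $i=n$ we conclude that a member of $P$ matches $G$. \qed
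\end{proof}

A \emph{basis} for a set $\mathcal H$ of generic terms is a finite set of limits such that each $H\in\mathcal H$ satisfies $G\preceq H$ for some $G$ in it.

\begin{lemma}\label{lem:narrow}
A set of limits of one sort whose bags have a bounded number of summands has a basis.
\end{lemma}

\begin{proof}
Suppose not. Enumerate all limits of that sort as $G_1,G_2,\ldots$, and choose $H_n$ in the set with $G_k\not\preceq H_n$ for all $k\leq n$. Rename the $H_n$ to be pairwise disjoint. The \emph{depth} of an atom node is the number of atom nodes strictly above it. Pass to a subsequence in which:
\begin{itemize}
\item the trees down to the atoms of depth $\kappa$ are the same, ignoring the names of generic constants;
\item the same pairs of these atom nodes have equal values;
\item each of these atom nodes is either \emph{stable}, with the same value in all $H_n$, or takes pairwise different values.
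\end{itemize}
Stable values are pure, and the nodes under consideration below a stable node are stable.

Define a map $\pi$ on the values of these nodes in $H_n$, by induction on size, and extend it additively to bags. It fixes stable values. An unstable value $f(u_1,\ldots,u_l)$, with $f\in\Omega$, that occurs at some depth less than $\kappa$ goes to $f(\pi u_1,\ldots,\pi u_l)$. Each remaining value goes to its own new generic constant. The term $G=\pi(H_n)$ does not depend on $n$. Replacing its generic constants by the corresponding values gives back $H_n$, so $G\preceq H_n$.

Let a pure test $p$ match infinitely many $H_n$. For all large $n$, no unstable node has a subterm of $p$ as its value. Take such an $n$ with $p\theta=H_n$. By the weight bound, the atoms of $p$ that contain variables are matched at depth less than $\kappa$, where $\pi$ commutes with their heads. The variables and the maximal variable-free atoms of $p$ are matched to atoms, or sums of atoms, of depth at most $\kappa$. The latter atoms are stable. Hence $x\mapsto\pi(x\theta)$ matches $p$ to $G$.

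A finite pure cover of $\mathcal N_s$ has a member matching infinitely many of the limits $H_n$, and this member matches $G$. So $G$ is a limit, say $G_k$. This contradicts the choice of $H_n$ for $n\geq k$. \qed
\end{proof}

\begin{proposition}[Finite basis]\label{prop:basis}
Every $\mathcal N_s$ has a basis.
\end{proposition}

\begin{proof}
Use induction on the strongly connected components of the sort graph. Fix bases for the \emph{lower} sorts, those that $s$ reaches outside its own component. Given $t\in\mathcal N_s$, replace each maximal subterm of a lower sort by a basis element below it in $\preceq$, using disjoint copies. Call the result $H_t$. By induction on $t$ and Lemma~\ref{lem:compat}(1), $H_t\preceq t$. So no member of $F$ matches $H_t$, and Lemma~\ref{lem:compat}(2) shows in the same induction that $H_t$ is a limit.

If the component of $s$ has no AC sort, all bags of $H_t$ lie in the fixed bases, and Lemma~\ref{lem:narrow} applies.

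Otherwise, since (W1) fails, $s$ is an AC sort and all arguments of its atoms have lower sorts. Up to renaming, the summands of the terms $H_t$ then come from a finite set. A pure summand occurs at most $m$ times, because no member of $F$ matches $H_t$. If there are more than $\kappa+1$ impure summands, delete all but $\kappa+1$ of them. The result $H'_t$ is a limit, since it is obtained in the same way from a partial sum of $t$.

We check that $H'_t\preceq H_t$ when something was deleted. In a match of a pure test $p$ to $H'_t$, at most $\kappa$ impure summands are matched by atom summands of $p$. So some impure summand lies in the value of a variable summand $y$ of $p$. By disjointness this summand occurs only once in the whole of $H'_t$, so $y$ occurs only once in $p$. Adding the deleted summands to the value of $y$ matches $p$ to $H_t$.

There are finitely many $H'_t$ up to renaming, and they form a basis. \qed
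\end{proof}

\begin{definition}
A \emph{certificate} is a finite set $\mathcal G$ of generic terms with the following property. For each $f\in\Omega$, including constants and AC symbols, and all pairwise disjoint copies $G_1,\ldots,G_n$ of members of $\mathcal G$ of the argument sorts of $f$, the term $H=f(G_1,\ldots,G_n)$ is matched by a member of $F$ or satisfies $G\preceq H$ for some $G\in\mathcal G$.
\end{definition}

\begin{proof}[of Theorem~\ref{thm:avoid}]
Being a certificate is decidable. We show that $\mathcal N_{s_0}=\emptyset$ iff some certificate has no member of sort $s_0$. It then suffices to search in parallel for a member of $\mathcal N_{s_0}$ and for such a certificate.

Let $\mathcal G$ be a certificate. By induction, each ground $t=f(t_1,\ldots,t_n)$ that avoids $F$ has some $G\preceq t$ in $\mathcal G$. Indeed, choose disjoint copies $G_i\preceq t_i$. Then $H=f(G_1,\ldots,G_n)\preceq t$, so no member of $F$ matches $H$, and some $G\in\mathcal G$ satisfies $G\preceq H\preceq t$.

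Conversely, let $\mathcal G$ be the union of the bases from Proposition~\ref{prop:basis}. If $\mathcal N_{s_0}=\emptyset$, it has no member of sort $s_0$. Consider a term $H$, of sort $s$, as in the definition, that no member of $F$ matches. By Lemma~\ref{lem:compat}(2) it is a limit. Suppose that for each $G\in\mathcal G$ of sort $s$ some pure test matches $G$ but not $H$. These finitely many tests cover $\mathcal N_s$, which contradicts the fact that $H$ is a limit. So $\mathcal G$ is a certificate. \qed
\end{proof}

\section{QF Satisfiability over Tame Signatures}\label{sec:proc}

Let $(\Omega'\uplus\Delta,B,R)$ be a theory over a tame signature. By disjunctive normal form it is enough to consider a conjunction
\[
\bigwedge_i t_i=t'_i\ \wedge\ \bigwedge_j u_j\neq u'_j .
\]
Predicate literals are equalities and disequalities with $\true$, and need no separate treatment.

\medskip
\noindent{\bf The Decision Procedure}.
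\begin{enumerate}
\item {\bf Variants and Unification}. Compute a complete set of variants of the tuple of all the terms $t_i,t'_i,u_j,u'_j$. In each variant, $B$-unify the components corresponding to $t_i$ and $t'_i$, simultaneously for all $i$, and apply each unifier in a complete set. Perform the next steps for each resulting tuple $W$. Write $\bar y$ for its variables and $v_j,v'_j$ for its components corresponding to $u_j,u'_j$.

\item {\bf Compilation into Patterns}. Add a free symbol $\mathit{top}$ from the sorts of $\bar y$ to a new sort $s_0$. Let $F_0$ contain the left-hand sides of $R$ and the patterns $\mathit{top}(\bar y)\nu$, where $\nu$ ranges over complete sets of $B$-unifiers of
\begin{itemize}
\item each equation $v_j=v'_j$, and
\item each equation $v=l$, with $v$ a non-variable subterm of a component of $W$ and $l$ a renamed left-hand side.
\end{itemize}
Discard the patterns that contain a symbol of $\Delta$.

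\item {\bf Removal of Identities}. In each pattern of $F_0$, substitute identity elements for any subset of the variables of their sorts, and simplify by $x+e\to x$. Let $F$ contain all the results, the patterns $x+e$ for the identity axioms, and $x+x$ for the repetition-free symbols.

\item {\bf Avoidance}. Decide by Theorem~\ref{thm:avoid} whether some ground $(\Omega'\cup\{\mathit{top}\})$-term of sort $s_0$ avoids $F$. Answer ``satisfiable'' iff this holds for some $W$.
\end{enumerate}

\begin{example}
Over the signature of Example~\ref{ex:natset}, let $0$ be the identity of $+$, and define $>$ by $N+M+1>N\to\true$. The conjunction
\[
(x>y)\neq\true\ \wedge\ (y>x)\neq\true\ \wedge\ x\neq y
\]
is the counterexample to compactness in \cite{gm}. For its identity variant, Step~2 produces $\mathit{top}(N+M+1,N)$, $\mathit{top}(N,N+M+1)$ and $\mathit{top}(N,N)$, which together match all pairs of numbers. The other variants contain $\true\neq\true$ and yield a pattern matching every term of sort $s_0$. So the conjunction is unsatisfiable. No description of the complement of $>$ is supplied.
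\end{example}

\begin{proof}[of Theorem~\ref{thm:main}(1)]
Call a ground substitution $\rho$ \emph{good} for $W$ if all components of $W\rho$ are irreducible and $v_j\rho\neq_B v'_j\rho$ for all $j$.

If the conjunction has a solution, take a normalized ground one. The tuple of normal forms is a $B$-instance of one of the variants, and its equations hold modulo $B$. So it is $B$-equal to some $W\rho$, and $\rho$ is good. Conversely, a good $\rho$, composed with the substitutions of Step~1 and extended to any remaining variables, is a solution. This is because irreducible terms that differ modulo $B$ differ in the initial algebra.

A redex in $W\rho$ lies either within some $y\rho$ or at a non-variable position of $W$. By condition~3 on theories, a good $\rho$ takes values in $\Omega'$-terms. No term containing a symbol of $\Delta$ is $B$-equal to an $\Omega'$-term. Hence $\rho$ is good iff its values are $\Omega'$-terms and no subterm of $\mathit{top}(\bar y)\rho$ is a $B$-instance of a member of $F_0$.

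Goodness depends only on the $B$-classes of the values of $\rho$. We may therefore require them to be simplified by $x+e\to x$, and take subterms modulo $A$. A simplified term is a $B$-instance of $p$ iff it is an $A$-instance of one of the patterns made from $p$ in Step~3: given a simplified matcher, substitute first for the variables that it maps to identity elements. The patterns $x+x$ exclude no simplified irreducible term, again by condition~3. So a good substitution exists iff the test in Step~4 succeeds. The signature used in that test is tame. \qed
\end{proof}

\section{Undecidability}\label{sec:undec}

Avoidance is defined as before, now for any constructor signature. We first show that FVP theories can express every avoidance problem.

\begin{lemma}\label{lem:error}
Let $\Omega_1$ extend $\Omega$ by finitely many constants. Let $F$ be a finite set of $\Omega_1$-patterns of size greater than one, containing $x+x$ for each repetition-free symbol. There is a theory over $\Omega$, with further constants $\bot_s$, in which, for every $\Omega_1$-term $u$ of sort $s$, the disequality $u\neq\bot_s$ is satisfiable iff some ground $\Omega_1$-instance of $u$ avoids $F$.
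\end{lemma}

\begin{proof}
Take $B=A$ and the rules $p\to\bot$ for $p\in F$ and $f(x_1,\ldots,\bot,\ldots,x_n)\to\bot$ for each non-constant $f$ and each argument position. For each left-hand side $l$ headed by an AC symbol $+$, add the extension $l+z\to\bot+z$. This gives strict coherence \cite{peterson-stickel,coherence}.

Each step decreases size and produces a term containing some $\bot_s$, and a term that properly contains such a constant is reducible. So every reducible term has the $\bot$ of its sort as its only normal form, and the rules are convergent. The irreducible ground terms are the $\bot_s$ and the $\Omega_1$-terms that avoid $F$. This gives the stated equivalence.

For FVP, let $\theta$ be normalized. If $t\theta$ is irreducible, the corresponding variant is an instance of $(t,\mathit{id})$. Otherwise $t\theta$ has a redex at a non-variable position of $t$. Then, on the variables of $t$, $\theta$ is an instance of one of finitely many $A$-unifiers $\nu$ of such subterms with left-hand sides. On these variables $\nu$ is normalized, because $\theta$ is. So the variant is an instance of the variant $(\bot,\nu)$. \qed
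\end{proof}

Call a term \emph{rigid} if it is linear and each maximal sum in it, for any AC symbol, either has no variable summand or is the sum of two variables.

\begin{lemma}\label{lem:rigid}
For finitely many rigid terms of one sort, there is a finite set of non-variable patterns whose ground instances are exactly the ground terms of that sort that none of them matches.
\end{lemma}

\begin{proof}
Let $h$ exceed their sizes. Define truncations of a ground term $t$, always using fresh variables. Let $t^{(0)}$ be the head of $t$ applied to variables. If $t$ is a sum with more than $h$ summands, let $t^{(i+1)}$ be a sum of $h+1$ variables. Otherwise obtain $t^{(i+1)}$ by replacing each argument or summand $u$ by $u^{(i)}$. There are finitely many $t^{(h)}$ up to renaming. All ground instances of $t^{(h)}$ have the same truncation, and one of the given terms matches $t$ iff it matches $t^{(h)}$. Take the truncations that none of them matches. \qed
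\end{proof}

We call these patterns the \emph{complement} of the rigid terms.

\begin{proof}[of Theorem~\ref{thm:main}(2)]
Fix a deterministic two-counter machine for which halting from $(q_0,n,0)$, given $n$, is undecidable \cite{minsky}. By Lemma~\ref{lem:error}, it suffices to give a fixed $F$ and computable terms $u_n$ such that $u_n$ has a ground instance avoiding $F$ iff the machine halts. In both cases below, $F$ also contains the required patterns for the repetition-free symbols. All constants named are new.

\smallskip\noindent\emph{Case (W2).}
Starting with the symbol $f$ of (W2), build a term $K[x,y]$ of sort $s$ without AC symbols. The path to $x$, also of sort $s$, goes twice around a cycle through argument $i$ of $f$. The path to $y$ starts at argument $j$ of the root and ends at a sort with a counting symbol $+$. Fill all other positions with distinct constants. Let $a$ be a further constant, of the sort of $y$. The second turn puts a constant in argument $i$ of the root that does not occur in argument $j$. So $K[x,y]$ has only one matcher to a term $K[t,ka]$, even if $f$ is commutative.

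Number the states and code a configuration $(q,n_1,n_2)$ by $2^{n_1}3^{n_2}5^q$. On codes, halting and the successor relation are given by Presburger formulas $\mathit{Halt}(k)$ and $\mathit{Next}(k,k')$, since a step tests divisibility and multiplies by a fixed rational.

A Presburger set of tuples of positive integers is a finite union of linear sets $\bar b+\sum_l\mathbb N\bar c_l$ \cite{ginsburg-spanier}. On multiples of $a$, such a linear set is described by the tuples of patterns $\bar b\,a+\sum_{l\in I}\bar c_l z_l$, one for each set $I$ of periods. Every component has $a$ as a summand. Let $F$ contain:
\begin{enumerate}
\item $K[p,v]$, where $v$ ranges over the patterns describing $\neg\mathit{Halt}(k)$ and $p$ over the complement of $K[x,y]$;
\item $K[K[x,p],v]$ and $K[K[x,p+z],v]$, for the same $v$ and for $p=h(\bar x)$, where $h$ is any symbol into the sort of $y$ other than $a$ and $+$;
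\item $K[K[x,v'],v]$, where $(v,v')$ ranges over the patterns describing $\neg\mathit{Halt}(k)\wedge\neg\mathit{Next}(k,k')$.
\end{enumerate}
If $K[t,ka]$ avoids $F$ and $k$ is a non-halting code, these three groups force $t=K[t',k'a]$ with $k'$ the successor of $k$. As terms are finite, the run from $k$ halts.

Conversely, a halting run $k_0,\ldots,k_l$ gives the term
\[
K[K[\cdots K[c,k_la]\cdots,k_1a],k_0a],
\]
with $c$ a constant. The constant $a$ occurs only in the displayed sums. So a pattern from the three groups could match only at one of the displayed copies of $K$, with the displayed arguments, and there none does. The term contains no repetition-free symbol. Thus we can take $u_n=K[x,ka]$, with $k$ the code of $(q_0,n,0)$.

\smallskip\noindent\emph{Case (W1).}
Let $+$ be an AC symbol of a recursive sort $s$. If $s$ is on a cycle, let $\wrap{x}$ be the context along this cycle, with constants in the other positions. Otherwise $s$ has a second AC symbol $\times$, and we put $\wrap{x}=c_0\times x$. In either case $\wrap{X}$ has sort $s$, is not headed by $+$, and determines $X$. Put $x+x$ in $F$, whether or not $+$ is repetition-free. Define
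\[
T(X)=\wrap{c+\wrap{X}},\qquad S_0=o+o',\qquad S_{n+1}=S_n+T(S_n).
\]
The $S_n$ form a chain under inclusion, and $S_n$ has $n+2$ distinct summands. Add to $F$ the patterns
\[
T(p+z)\qquad\text{and}\qquad T(T(y+z)+y),
\]
where $p$ ranges over the members of the complement of $\{o,o',T(x+y)\}$ that are not headed by $+$.

We claim that if $X$ has at least two summands and $T(X)$ avoids $F$, then $X$ is some $S_n$. The summands of $X$ are distinct, and by induction each is $o$, $o'$ or some $T(S_k)$. If none is of the last kind, then $X=S_0$. Otherwise take the largest $k$ that occurs. Then $X=T(S_k)+Y$ for a non-empty $Y\subseteq S_k$. The non-linear pattern excludes a proper inclusion, so $X=S_{k+1}$. Conversely, this pattern matches no $T(S_n)$, since $y$ would have $n+1$ summands and be properly contained in an $S_k$ with $k<n$.

For each state $q$ take a constant $q$, and put
\[
V_q(X,Y,Z)=\wrap{\,q+\wrap{c_1+T(X)}+\wrap{c_2+T(Y)}+Z\,}.
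\]
A \emph{cell} is a ground instance of one of the rigid terms $V_q(x+y,x'+y',\wrap{x''+y''})$. By the claim, a cell that avoids $F$ holds a configuration $(q,n_1,n_2)$, in the form $X=S_{n_1}$ and $Y=S_{n_2}$. For each non-halting $q$, add $V_q(X,Y,p)$ to $F$ for each $p$ in the complement of these rigid terms that is not headed by $+$. This forces the third argument to be a cell.

Finally, for non-halting $q$, add patterns $V_q(X,Y,V_{q'}(X',Y',Z))$ that describe the incorrect steps. For $X=S_n$ and $X'=S_{n'}$, we use the following descriptions, and those with $X$ and $X'$ exchanged:
\[
\begin{array}{l@{\ :\ }l@{\qquad}l@{\ :\ }l}
n=0 & X=S_0, & n'=n & X'=X,\\
n>0 & X=S_0+z, & n'>n & X'=X+z,\\
\multicolumn{2}{l}{} & n'>n+1 & X'=X+z+z'.
\end{array}
\]
For each outcome of the zero test, if there is one, an incorrect step has a wrong state or a wrong counter. Each of $n'\neq n$, $n'\neq n+1$ and $n'\neq n-1$ is a disjunction of the listed cases. When the wrong counter is the tested one, the outcome $n=0$ leaves only the error $n'>0$. The outcome $n>0$ leaves $n'=n$ and $n'>n$, where we substitute $S_0+z_0$ for $X$, and $n>n'+1$, which already implies it. So finitely many patterns suffice.

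A cell that avoids $F$ now begins a halting run. Conversely, write a halting run as nested cells, with $\wrap{S_0}$ as the last third argument. No sum in this term repeats a summand. The other patterns contain the tag $c$ or $q$ in their outermost $+$-sum, so they could match only at a numeral $T(S_n)$ or at a cell of the run, and there none does. Take $u_n=V_{q_0}(S_n,S_0,\wrap{x+y})$. \qed
\end{proof}

A term is \emph{ground reducible} if all its ground instances are reducible. The same classification applies to this problem, for rule sets that need not be convergent.

\begin{corollary}
Suppose all AC symbols of $\Omega$ are marked as counting. If $\Omega$ is tame, ground reducibility modulo $A$ is decidable for arbitrary finite rule sets. If $\Omega$ is wild, it is undecidable for a fixed rule set over $\Omega$ with finitely many extra constants.
\end{corollary}

\begin{proof}
For the first claim, add the AC extensions of the rules and apply Steps 2--4 to the given term, with no disequalities. These steps use only coherence. For the second, use the patterns above as left-hand sides, with constants as right-hand sides. \qed
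\end{proof}

\noindent{\bf Compactness Cannot Be Checked}.
For an FVP theory without axioms whose sorts are all infinite, OS-compactness \cite{var-sat} amounts to the following. Every finite conjunction of disequalities $u\neq v$, each with $u!\neq v!$, is satisfiable in the initial algebra. This hypothesis cannot be checked automatically, even where Theorem~\ref{thm:main} makes it unnecessary.

\begin{theorem}
OS-compactness is undecidable for FVP theories with two sorts and $B=\emptyset$.
\end{theorem}

\begin{proof}
Let $(\alpha_i,\beta_i)$ be the pairs of a Post correspondence problem, with letters read as unary symbols. Take sorts $T$ and $U$, and symbols $\mathit{tok}:U\to T$ and $\mathit{start}:T\to U$. On $U$ take the letters, a constant $e$, a symbol $k$ of arity four, and unary symbols $g_i,h_i,\mathit{test},c,s$. The rules are
\begin{align*}
\mathit{start}(\mathit{tok}(y))&\to k(y,e,e,e),\\
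g_i(k(y,z,x,x'))&\to k(y,h_i(z),\alpha_i(x),\beta_i(x')),\\
\mathit{test}(k(y,h_i(z),x,x))&\to e.
\end{align*}
They have no critical pairs, and each step decreases the number of occurrences of $\mathit{start}$, $g_i$ and $\mathit{test}$. A symbol applied to normal forms reaches its normal form in at most one step, so the theory is FVP \cite{comon-delaune}. Both sorts are infinite.

Call $g_{i_1}(\cdots g_{i_l}(\mathit{start}(x))\cdots)$, with $x$ a variable and $l\geq0$, a \emph{chain}. If $t$ is the chain of a solution, then $\mathit{test}(t)$ is irreducible, but all its ground instances equal $e$. So the theory is not compact.

Suppose there is no solution, and take finitely many disequalities between distinct normal forms. Substitute $\mathit{tok}(y_x)$, with $y_x$ fresh, for each variable $x$ of sort $T$. Evaluate each maximal chain to $k(y_x,h_{i_1}(\cdots h_{i_l}(e)\cdots),\ldots)$. This transformation is injective, since the first two arguments identify the chain. Its results are irreducible. Indeed, no $g_i$ stands above a new $k$, a $\mathit{test}$ redex at a new $k$ would give a solution, and by injectivity any other redex would have been present before.

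Now replace the $j$-th remaining variable by $c(s^{jM}(e))$, where $M$ exceeds the size of every term involved. This keeps distinct subterms distinct, and it creates no redex because $c$ occurs in no rule. So the disequalities are satisfiable, and the theory is compact. \qed
\end{proof}

\section{Related Work and Conclusions}\label{sec:related}

Variants are due to Comon-Lundh and Delaune \cite{comon-delaune}, and their computation by folding narrowing to Escobar, Sasse and Meseguer \cite{folding}. Variant satisfiability \cite{var-sat} builds on Comon's compact theories \cite{comon93}. Its later extension to associativity \cite{wonderland} and its use in inductive theorem proving \cite{inductive} retain a compactness hypothesis. The closest work is \cite{gm}, and Step~1 of our procedure follows the use of variants there and in \cite{var-sat}. Those procedures also cover order-sorted theories and particular theories over wild signatures, so Theorem~\ref{thm:main} does not subsume them. It removes their hypotheses on tame signatures and shows that FVP alone is insufficient on all others.

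Ground reducibility without axioms is decidable \cite{plaisted,knz} and EXPTIME-complete \cite{comon-jacquemard}; this gives Theorem~\ref{thm:avoid} when all symbols are free. Kapur, Narendran, Rosenkrantz and Zhang proved it undecidable modulo AC \cite{knrz}. Our case (W2) refines that phenomenon, using Minsky's coding of configurations by single numbers. What is added is the exact boundary, its validity for FVP theories, and the repetition-free case.

Forbidding patterns only at the root gives the AC complement problem \cite{rta25}, for which linear and other restricted cases are treated in \cite{lugiez-moysset,fernandez}. We make no claim about that problem on wild signatures. The $\exists^*\forall^*$ theory of ground terms modulo AC is undecidable \cite{marcinkowski}.

Several proof ideas have known counterparts. The split into stable and varying subterms in Lemma~\ref{lem:narrow} is a sunflower argument, related to the pumping arguments of \cite{comon-jacquemard}. Limits imitate generic points of a Zariski closure. Searching in parallel for a counterexample and an invariant, whose existence follows from a finite basis theorem, is the method used for transducer equivalence in \cite{smk}. Encodings of computation by rules like those in our last proof appear in work on intruder deduction \cite{caps}.

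In conclusion, for many-sorted data types with free, commutative and AC constructors, the sort graph determines whether FVP alone guarantees decidable QF satisfiability. Three questions remain. The procedure comes with no complexity bound, since the finite basis is found by search. We have not treated subsort overloading. Finally, our construction for recursive sets uses $x+x=\bot$, and we do not know whether undecidability persists when union must satisfy $x+x=x$.

\end{document}
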